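# Local is Almost Global: Learning Dynamics of Deep, Narrow Transformers on Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chains are a standard testbed for deciding whether transformer training ends at a local or a global minimum. Existing answers concern a few scalar parameters, models without attention, or embeddings whose dimension grows polynomially with the vocabulary. We give an answer for pre-norm softmax transformers of any depth, with untied embeddings and all parameters trained jointly under weight decay. Consider a chain on $S$ tokens in which each state has at most $k$ successors. At any fixed depth, an embedding dimension of order $k^2\varepsilon^{-4}\,\mathrm{polylog}(S/\varepsilon)$, plus the logarithm of the context length, suffices for gradient flow to come within $\varepsilon$ of the optimal loss from almost every small initialization. Perturbed gradient descent does so in polynomially many steps. Both results follow from a landscape theorem valid for arbitrary data: at a stable critical point, no bounded linear probe of the input and the hidden layers can appreciably improve the prediction, whatever its rank. For normalized embeddings without hidden layers we also obtain the optimal rate. If transition probabilities decay with their rank as $a^{-1-\gamma}$, every local minimum in dimension $d$ has excess loss at most $d^{-\gamma}$ up to logarithms. On random such chains, no architecture with a $d$-dimensional softmax head has a better exponent.

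## 1 Introduction

Next-token prediction is a non-convex problem, and local minima appear even on very simple data. Makkuva et al. [18, 19] showed this for a weight-tied single-layer transformer on a binary Markov chain. They reduced the model to two scalars and determined which initializations lead to the true kernel and which lead to the unigram predictor. They left deeper architectures and higher-order chains open.

A second gap separates this theory from practice. In a language model, the embedding dimension $d$ is far below the vocabulary size $S$. The logits then have low rank [24], and the head discards much of the gradient before it reaches the other layers [9]. Benign-landscape theorems that need $d\ge S$ say nothing here. The closest result in this regime is due to Choi, Wang and Huang [6]. For a model without hidden layers and a target of fixed rank, they show that training removes $7/8$ of the excess loss when $d\gtrsim\sqrt S$.

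This paper treats depth and narrow embeddings together, without restricting the trajectory to a low-rank family. The contributions are as follows.

- ***Loss landscape:*** For any source and any depth, a second-order critical point of bounded objective value cannot be appreciably improved by a bounded linear probe of its own hidden layers (Thm. 1).
- ***Learning dynamics:*** From almost every small initialization, gradient flow learns every sparse Markov chain with $d$ polylogarithmic in $S$. Perturbed gradient descent does so in polynomially many steps. Chains of order $m$ are covered, at the same width, when the input embedding reads the last $m$ tokens (Thm. 2).
- ***Optimal width:*** With normalized embeddings and no hidden layers, all local minima are near-optimal once $d\gtrsim k\log S$ (Thm. 3). A converse valid for every architecture shows that the resulting width scaling law has the optimal exponent (Thm. 4 and Cor. 1).

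**Notation.** We write $[S]=\{1,\dots,S\}$ and $x_i^n=(x_i,\dots,x_n)$, truncated at index $1$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For a sequence of vectors, $\|z\|_\infty=\max_n\|z_n\|$. Logarithms are natural.

## 2 Problem Setting

**Input data.** The sequence $x_1^{N+1}\in[S]^{N+1}$ may have any law, including the empirical law of a corpus. The symbol $\mathbb E$ averages over this sequence and over a uniform position $n\in[N]$. Put
$$P_n(y)=\mathbb P(x_{n+1}=y\mid x_1^n),\qquad \pi_y=\mathbb E P_n(y),$$
and assume every $\pi_y>0$.

Fix $m\ge1$ and call $s_n=x_{n-m+1}^n$ the *state*. Let $\mathcal S$ be the set of states that occur, and let $\nu_s>0$ be their frequencies. The source is a Markov chain of order $m$ if $P_n(y)=P_{s_ny}$ for a kernel $P$. Its *tail* $\tau_k$ is the probability that $x_{n+1}$ is not among the $k$ likeliest successors of $s_n$.

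**Transformer architecture.** The model has $J\ge1$ residual sublayers:
$$
\begin{aligned}
z_n^0&=e_{s_n}+p_n\in\mathbb R^d, &&\text{(Embedding)}\\
z_n^l&=z_n^{l-1}+O_l\,h_n^l,\quad l\in[J], &&\text{(Sublayers)}\\
f_n(y)&=\langle u_y,z_n^J\rangle+b_y, &&\text{(Linear)}\\
Q_n&=\mathrm{softmax}(f_n). &&\text{(Prediction)}
\end{aligned}
$$
For $m=1$ the first line is the usual token embedding. Each sublayer reads the normalized inputs $\bar z_i=z_i^{l-1}/\sqrt{1+\|z_i^{l-1}\|^2}$.

- A feed-forward sublayer has $h_n^l=\mathrm{GELU}(W\bar z_n)$.
- In an attention sublayer, $h_n^l$ concatenates any number of heads $\sum_{i\le n}\mathrm{att}_{n,i}W_V\bar z_i$, where $\mathrm{att}_{n,i}\propto\exp(\langle W_Q\bar z_n,W_K\bar z_i\rangle/\sqrt{d_{\rm head}})$.

Hidden widths are arbitrary. We write $w_l$ for all weights inside $h^l$, and $\theta$ for all parameters. Since a common shift of the logits has no effect, we impose $\sum_yb_y=0$. The embeddings are untied, because tying creates bad minima already for binary chains [18].

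**Loss and training.** For logits $f$, let $L(f)=-\mathbb E\log\mathrm{softmax}(f_n)(x_{n+1})$. Write $f_\theta$ for the logits of the model and $L(\theta)=L(f_\theta)$. The optimal loss over all predictors is $L_\star=\mathbb E H(P_n)$, where $H$ is the entropy. The training objective is
$$
F(\theta)=L(\theta)+\frac\lambda2\sum_y\pi_y\|u_y\|^2+\frac\mu2\Big(\sum_s\nu_s\|e_s\|^2+\frac1N\sum_n\|p_n\|^2+\sum_l\big(\|O_l\|^2+\|w_l\|^2\big)\Big),
$$
with $\lambda,\mu>0$. Thus an embedding is penalized each time it occurs in the data. For uniform frequencies this is ordinary weight decay on each parameter group.

A *second-order point* satisfies $\nabla F=0$ and $\nabla^2F\succeq0$. Every local minimum is one.

**Objective.** Untying turns the bad minimum of [18] into a saddle. That does not exclude other traps, and depth and the constraint $d\ll S$ could each create them. We therefore ask:

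> *(Q): How wide must a transformer be for joint training of all its parameters to learn a Markov chain?*

## 3 Probes of the Residual Stream

**Motivation.** A deep transformer has too many critical points to classify. We instead compare each of them with a class of competing predictors. The residual connections let every layer write directly to the head. A competitor that reads the hidden layers linearly therefore suggests a perturbation of the parameters, even when it is much wider than the model.

**Parameterization.** A *probe of size $\kappa>0$* has logits
$$
g_n(y)=\langle\beta_y,a_n\rangle+c_y,\qquad a_n=\alpha_{s_n}+\sum_{l=1}^JA_lh_n^l\in\mathbb R^D, \tag{1}
$$
where
$$\max_s\|\alpha_s\|^2+\sum_l\|A_l\|^2\le1,\qquad \max_y\|\beta_y\|\le\kappa .$$
The activations $h_n^l$ are those of the model. The bias $c$ and the dimension $D$ are unrestricted, so a probe has no softmax bottleneck.

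### 3.1 Loss Landscape at Any Depth

Fix $B\ge1$ and $\mu\in(0,B]$, and set
$$
K=\frac{2B}\mu,\qquad \Gamma=\Big(1+\frac{C_0(1+K)^3}{J}\Big)^J, \tag{2}
$$
where $C_0$ is the absolute constant of Lemma 2. The number $\Gamma$ bounds the Lipschitz constant of the sublayer stack on $\{F\le L_\star+B\}$. It is polynomial in $B/\mu$ at fixed depth. For $\mu=B$ it is bounded by an absolute constant at all depths.

**Theorem 1 (Second-order points compete with all probes).** *Let the source be arbitrary, $\lambda\le1/B$, and $d\ge\max\{8\Gamma^2/\lambda,\ \log N\}$. Let $\theta$ be a second-order point with $F(\theta)\le L_\star+B$. Then for every probe $g$ of size $\kappa$ and every $t\in[0,1]$,*
$$
L(\theta)\le L(tf_\theta+g)+20\,\kappa\,\Gamma^3(B\lambda)^{1/4}.
$$

*Proof sketch.* Draw a Gaussian matrix $G\in\mathbb R^{d\times D}$. Perturb the embeddings and the matrices $O_l$ so that they write $Ga_n$ to the residual stream, and perturb the head so that it reads $G\beta_y$. Averaged over $G$, the cross term of the Hessian reproduces the probe. The interference with the existing computation is small because $G$ is spread over $d$ directions. A useful probe thus yields negative curvature. The full proof is in App. B. ∎

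With $t=1$, the theorem says that adding a probe to the trained logits barely helps. With $t=0$, it says that the model is nearly as good as every probe. Given $B$, the bound does not involve the vocabulary size, the number of heads or the hidden widths.

## 4 Learning Dynamics

We now study the gradient flow of all parameters,
$$
\frac{d\theta_t}{dt}=-\nabla F(\theta_t). \tag{GF}
$$
To apply Thm. 1 we need a small probe that predicts well. The next lemma supplies one, with no lower bound on transition probabilities or token frequencies.

**Lemma 1 (Sparse logits).** *Let the source be a chain of order $m$. Let $\mathcal G\subseteq\mathcal S\times[S]$, let $\tau$ be the probability that $(s_n,x_{n+1})\notin\mathcal G$, and let $\Lambda>0$. There is a matrix $M$ supported on $\mathcal G$, with entries in $[0,\Lambda]$, such that $g_n(y)=M_{s_ny}+\log\pi_y$ satisfies*
$$L(g)\le L_\star+\Lambda\tau+2\sqrt S\,e^{-\Lambda/2}.$$

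**Theorem 2 (Convergence to near-global minima).** *Let the source be a chain of order $m$. Fix $k\ge1$ and $\varepsilon\in(0,1)$, and put $\Lambda=\log(16S/\varepsilon^2)$. Suppose that*
$$
\lambda\le\frac{\varepsilon^4}{80^4\,B\,\Gamma^{12}k^2\Lambda^4},\qquad d\ge\max\{8\Gamma^2/\lambda,\ \log N\}.
$$

*(i) For Lebesgue-almost every $\theta_0$ with $F(\theta_0)\le L_\star+B$, the flow (GF) converges to a point $\theta_{\lim}$ with*
$$L(\theta_{\lim})\le L_\star+\varepsilon+\Lambda\tau_k .$$

*(ii) From every $\theta_0$ with $F(\theta_0)\le L_\star+B$, the perturbed gradient descent of [10], with suitable hyperparameters, returns a point satisfying the same bound with probability at least $1-\delta$. At fixed depth, the number of steps is polynomial in the number of parameters, $B$, $1/\lambda$, $1/\mu$, $1/\min_y\pi_y$, $1/\min_s\nu_s$ and $\log(1/\delta)$.*

*Proof sketch.* The objective is analytic and has compact sublevel sets, so almost every trajectory converges to a second-order point. The logits of Lemma 1 form a probe of size $\Lambda\sqrt k$, and Thm. 1 applies. The full proof is in App. C. ∎

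**Key insights.** Since $F(0)=\log S$, the choice $B=1+\log S$ covers a neighborhood of the origin for every source. A Gaussian initialization $\mathcal N(0,\sigma^2I)$ therefore succeeds with probability tending to one as $\sigma\to0$. With the largest admissible $\lambda$, the required width is
$$
d=O\big(\Gamma^{14}\,k^2\,\varepsilon^{-4}\log^5(S/\varepsilon)+\log N\big).
$$
This is polylogarithmic in $S$ for fixed $J$ and $\mu$. For $\mu=B$ it is independent of the depth. Taking $k=S$ gives $\tau_k=0$ and covers every Markov chain, at polynomial width.

The same proof covers the targets of [6], whose centered logits have rank $r$ and entries bounded by $B_0$. Such logits form a probe of size $B_0\sqrt r$ [14]. They also satisfy $\log S-L_\star\le2B_0$, so we may take $B=1+2B_0$. Excess loss $\varepsilon$ is then reached at a width that does not depend on $S$.

**Remark (Higher-order chains).** The embedding must in general read as many tokens as the order of the chain. Take $m=1$ and $N\ge2$. Let $x_1,x_2$ be independent fair bits, and let $x_{n+1}$ be a noisy copy of $x_n\oplus x_{n-1}$. At $\theta=0$, the residual $Q_n-P_n$ has mean zero given $(n,x_n)$, and the sublayers contribute to the logits only at third order. By convexity of $L$ in the logits, the loss can decrease only at third order in the penalized parameters. The quadratic penalty therefore makes $\theta=0$ a bad local minimum at every width and depth.

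## 5 Optimal Width

Thm. 2 does not give the best dependence on $k$ and $\varepsilon$. We now determine the optimal dependence, up to logarithms, for the part of the model that carries the bottleneck.

### 5.1 Normalized Embeddings

Let the source be a stationary first-order chain. Remove the sublayers and positional embeddings, and consider
$$
f_{ij}=\langle e_i,u_j\rangle+b_j,\qquad \|e_i\|^2=\|u_j\|^2=\rho . \tag{3}
$$
We train $L$ itself, without weight decay. Gradients and Hessians are taken on the product of spheres.

Let $\bar\tau_k$ be the least probability that $(x_n,x_{n+1})\notin\mathcal G$, over directed graphs $\mathcal G$ whose in-degrees and out-degrees are at most $k$. Loops are allowed.

**Theorem 3 (All second-order points).** *Let $k\ge1$, $\Lambda\ge1$, $\rho=4\Lambda\sqrt k$ and $d\ge48k\Lambda$. Every second-order point of the model (3) satisfies*
$$
L\le L_\star+2\Lambda\bar\tau_k+2\sqrt S\,e^{-\Lambda/2}.
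$$
*Gradient flow converges to such a point from almost every initialization.*

*Proof sketch.* We project each random perturbation so that, to first order, it changes no logit on $\mathcal G$. The remaining positive curvature is proportional to the mass that the model puts outside $\mathcal G$. That mass is at most the tail plus the error on $\mathcal G$, so the error bounds itself. The full proof is in App. D. ∎

If $\bar\tau_k=0$ and $d\ge48k$, the choice $\Lambda=d/(48k)$ gives excess loss at most $2\sqrt S\,e^{-d/(96k)}$ at every local minimum.

### 5.2 A Matching Scaling Law

A *width-$d$ predictor* has logits $\langle u_y,z(x_1^n)\rangle+b_y$, where $z$ is any function with values in $\mathbb R^d$. This includes transformers of every depth.

Given a probability vector $\varrho_1\ge\dots\ge\varrho_S$, draw independent uniform permutations $\sigma_1,\dots,\sigma_S$ of $[S]$. The associated *random chain* starts from the uniform distribution and moves from $i$ to $\sigma_a(i)$ with probability $\varrho_a$. It is stationary, and $\bar\tau_k\le\sum_{a>k}\varrho_a$.

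**Theorem 4 (Converse).** *Let $r\ge72d$ and $\varrho_r\ge eS^{-1/4}$. With probability at least $1-S^{-Sd}$ over the random chain, every width-$d$ predictor satisfies*
$$L\ge L_\star+\tfrac18\,r\varrho_r\log S .$$

*Proof.* See App. D. ∎

For example, take $\varrho$ uniform on $k\le S^{1/4}/e$ ranks. Any width below $k/72$ then loses at least $\frac18\log S$, whereas at width $O(k\log S)$ all local minima of (3) are near-optimal.

**Corollary 1 (Width scaling law).** *Let $\varrho_a\propto a^{-1-\gamma}$ with $\gamma>0$. There are constants $c_\gamma,C_\gamma>0$ with the following property. Suppose $144\log S\le d\le c_\gamma S^{1/(4+4\gamma)}$, and take $\Lambda=3\log S$, $k=\lfloor d/(48\Lambda)\rfloor$ and $\rho=4\Lambda\sqrt k$. With probability at least $1-S^{-Sd}$, every second-order point of (3) satisfies*
$$
c_\gamma\,d^{-\gamma}\log S\ \le\ L-L_\star\ \le\ C_\gamma\,d^{-\gamma}(\log S)^{1+\gamma}.
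$$
*The lower bound holds for every width-$d$ predictor.*

*Proof.* For the upper bound, use $\bar\tau_k\le k^{-\gamma}/\gamma$ and $k\ge d/(96\Lambda)$ in Thm. 3. The remaining term is $2/S$, which is of lower order. For the lower bound, take $r=72d$ in Thm. 4 and use $\varrho_r\ge r^{-1-\gamma}/\sum_{a\ge1}a^{-1-\gamma}$. ∎

The radius $\rho$ in the corollary depends only on $d$ and $S$, so training needs no knowledge of $\gamma$.

## 6 Related Works

Earlier work falls into three groups.

(i) **Transformers on Markov data.** The question studied here comes from [18, 19]. The works [7, 20, 22] study chains that must be inferred in context, using simplified architectures. The present paper concerns a fixed source and does not address in-context learning. Infinite-width limits of transformer training are analyzed in [3, 15].

(ii) **Softmax bottleneck.** The rank limitation was identified in [24], and its effect on optimization is studied in [9]. The analyses of jointly learned features and heads in [26, 27] take the width to be at least the number of classes. Zucchet et al. [28] show that the width needed to *represent* all distributions with $k$ successors is linear in $k$, and that a random head works at the cost of a logarithm. Scaling laws for fixed random embeddings are derived in [8]. Thms. 1–3 instead concern the points that joint training can reach.

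The closest work is [6], which averages the softmax curvature over rotations of a low-rank target. Relative to it, Thm. 2 adds attention and depth, allows full-rank targets and arbitrary accuracy, and removes the $\sqrt S$ width requirement. The settings differ somewhat. The model of [6] has no output bias and uses unweighted decay, and its guarantee holds over a whole window of iterates.

(iii) **Non-convex landscapes.** Testing a Hessian along a Gaussian projection of a high-dimensional competitor is an idea of Mei et al. [17], who used it for Burer–Monteiro factorizations [5] of semidefinite programs. It underlies both upper bounds here. The additional steps are to carry the test through a trained nonlinear network and, in Thm. 3, to remove the curvature of the likely transitions by projection.

Comparisons between residual networks and linear predictors begin with Shamir [21]. They were extended to vector outputs of dimension at most the width in [11], and to several blocks under geometric conditions in [25]. Linear probes of hidden layers go back to [4]. The counting method behind Thm. 4 is that of [2], and a related count appears in [28].

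## 7 Conclusion

With untied embeddings and suitable weight decay, deep transformers learn sparse Markov chains from almost every small initialization, at a width polylogarithmic in the vocabulary. For normalized embeddings without hidden layers, every local minimum attains the optimal width exponent.

The results have limits. The constants in Thm. 1 are far from practical, the head must be decayed more weakly than the other layers, and there is no normalization directly before the head. Higher-order chains are learned through an $m$-gram embedding. It remains open whether the rate of Thm. 3 holds at every depth, and whether Thm. 2 holds without weight decay.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

[2] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

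[3] R. Barboni, M. V. de Hoop, T. Furuya, G. Peyré. Training infinitely deep and wide transformers. arXiv:2605.17660.

[4] G. Alain, Y. Bengio. Understanding intermediate layers using linear classifier probes. arXiv:1610.01644.

[5] S. Burer, R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.

[6] Y. M. Choi, F. Wang, R. Huang. Training dynamics of large state-transition models. arXiv:2611.30005.

[7] B. Edelman, E. Edelman, S. Goel, E. Malach, N. Tsilivis. The evolution of statistical induction heads: in-context learning Markov chains. arXiv:2402.11004.

[8] J. Enoch, E. Dohmatob. Exact scaling laws for a random-features bigram model. arXiv:2610.19281.

[9] N. Godey, Y. Artzi. Lost in backpropagation: the LM head is a gradient bottleneck. arXiv:2603.10145.

[10] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

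[11] K. Kawaguchi, Y. Bengio. Depth with nonlinearity creates no bad local minima in ResNets. *Neural Networks*, 2019.

[12] J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

[13] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.

[14] N. Linial, S. Mendelson, G. Schechtman, A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 2007.

[15] R. Petit, C. Poon, G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.

[16] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

[17] S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.

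[18] A. V. Makkuva et al. Attention with Markov: a framework for principled analysis of transformers via Markov chains. arXiv:2402.04161.

[19] A. V. Makkuva et al. Local to global: learning dynamics and effect of initialization for transformers. arXiv:2406.03072.

[20] E. Nichani, A. Damian, J. Lee. How transformers learn causal structure with gradient descent. *ICML*, 2024.

[21] O. Shamir. Are ResNets provably better than linear predictors? *NeurIPS*, 2018.

[22] A. Varre, G. Yüce, N. Flammarion. Learning in-context n-grams with transformers: sub-n-grams are near-stationary points. arXiv:2508.12837.

[23] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

[24] Z. Yang, Z. Dai, R. Salakhutdinov, W. Cohen. Breaking the softmax bottleneck. *ICLR*, 2018.

[25] C. Yun, S. Sra, A. Jadbabaie. Are deep ResNets provably better than linear predictors? *NeurIPS*, 2019.

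[26] Y. Zhao, T. Behnia, V. Vakilian, C. Thrampoulidis. Implicit geometry of next-token prediction. arXiv:2408.15417.

[27] Z. Zhu et al. A geometric analysis of neural collapse with unconstrained features. *NeurIPS*, 2021.

[28] N. Zucchet, H. D. Lee, S. Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448.

## A Regularity of the architecture

Thm. 1 uses the form of the sublayers only through the next lemma. It therefore holds for any other smooth sublayers with the same property.

**Lemma 2 (Sublayer derivatives).** *There is an absolute constant $C_0\ge1$ such that each sublayer map $z\mapsto h$ with weights $w$, and its first two derivatives in $z$, are bounded by $C_0\|w\|(1+\|w\|^2)^2$. Inputs and outputs carry the norm $\|\cdot\|_\infty$.*

*Proof.* Below, $C$ denotes absolute constants. The map $z\mapsto z/\sqrt{1+\|z\|^2}$ and its first two derivatives are bounded by $C$ in every dimension.

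GELU vanishes at zero and has bounded first and second derivatives. Entrywise products satisfy $\|v\odot v'\|\le\|v\|\|v'\|$. The chain rule therefore gives the bound $C(\|w\|+\|w\|^2)$ for a feed-forward sublayer.

As a map from $\ell_\infty$ to $\ell_1$, the softmax and its first two derivatives are bounded by $C$, for any number of inputs. The first two derivatives of each attention score are bounded by $C\|w\|^2$. Hence one head and its first two derivatives are bounded by $C\|W_V\|(1+\|w\|^2)^2$. Summing squares over the heads proves the claim. ∎

Suppose now that $F(\theta)\le L_\star+B$. Since $L\ge L_\star$, the penalty is at most $B$. In particular, the bracket multiplying $\mu/2$ in $F$ is at most $K$. Define
$$
U^2=\sum_y\pi_y\|u_y\|^2,\qquad \gamma_l=C_0\|w_l\|(1+K)^2,\qquad r_l=\|O_l\|\gamma_l .
$$
By Lemma 2, $\gamma_l$ bounds $h^l$ and its first two derivatives. Bernoulli's inequality gives $C_0(1+K)^3\le\Gamma-1$. Together with the AM–GM inequality, this yields
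$$
U^2\le\frac{2B}\lambda,\qquad \Big(\sum_l\gamma_l^2\Big)^{1/2}\le\Gamma-1,\qquad \sum_lr_l\le\Gamma-1,\qquad \prod_l(1+r_l)\le\Gamma. \tag{4}
$$
Also $\|z_n^J\|\le\|e_{s_n}\|+\|p_n\|+\sum_lr_l$, so
$$
\big(\mathbb E\|z_n^J\|^2\big)^{1/2}\le\sqrt{2K}+\Gamma\le2\Gamma. \tag{5}
$$

**Lemma 3 (Sublevel sets).** *The sublevel sets of $F$ are compact. On $\{F\le L_\star+B\}$, the norm $\|\theta\|$ is bounded by a polynomial in $S$, $N$, $B$, $\Gamma$, $1/\lambda$, $1/\min\pi_y$ and $1/\min\nu_s$.*

*Proof.* The penalty bounds every parameter except $b$. For any $y,y'$, the loss of a sample is at least $\mathbf 1\{x_{n+1}=y\}(f_n(y')-f_n(y))$. Taking expectations and using (5),
$$
\pi_y(b_{y'}-b_y)\le\log S+B+4\Gamma\max_j\|u_j\| .
$$
Since $\sum_yb_y=0$, this bounds $b$. The number $B$ can be taken arbitrarily large, so all sublevel sets are compact. ∎

## B Proof of Theorem 1

Write $\Delta_n=Q_n-P_n$. Convexity of the loss in the logits gives
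$$
L(\theta)-L(tf_\theta+g)\le(1-t)\,\mathbb E\langle\Delta_n,f_n\rangle-\mathbb E\langle\Delta_n,g_n\rangle. \tag{6}
$$

**(i) First-order conditions.** Stationarity in $b$ and in the vectors $u_y$ gives
$$
\mathbb EQ_n=\pi,\qquad \mathbb E\langle\Delta_n,c\rangle=0,\qquad \mathbb E\langle\Delta_n,f_n\rangle=-\lambda U^2\le0. \tag{7}
$$
So it suffices to bound
$$
\mathcal T=-\mathbb E\sum_y\Delta_n(y)\langle\beta_y,a_n\rangle .
$$
From (7), the remaining steps use only the weaker fact $\mathbb EQ_n(y)\le2\pi_y$. This will matter in App. C.

**(ii) A random direction.** Let $G\in\mathbb R^{d\times D}$ have independent $\mathcal N(0,1/d)$ entries, and let $\omega>0$. Move along the straight line through $\theta$ with velocity
$$
\dot e_s=G\alpha_s,\qquad \dot O_l=GA_l,\qquad \dot u_y=\omega G\beta_y,
$$
keeping the other parameters fixed. Dots denote derivatives along this line at $\theta$.

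Fix an input sequence. Then $\dot z_n^0=G\alpha_{s_n}$ and $\ddot z^0=0$. For $l\ge1$,
$$
\begin{aligned}
\dot z^l&=\dot z^{l-1}+O_l\,Dh^l[\dot z^{l-1}]+GA_lh^l,\\
\ddot z^l&=\ddot z^{l-1}+O_l\,Dh^l[\ddot z^{l-1}]+O_l\,D^2h^l[\dot z^{l-1},\dot z^{l-1}]+2GA_l\,Dh^l[\dot z^{l-1}].
\end{aligned} \tag{8}
$$
Put $X=\max_n\|G\alpha_{s_n}\|+\sum_l\gamma_l\|GA_l\|$. Iterating (8) and using (4),
$$
\|\dot z^l\|_\infty\le\Gamma X,\qquad \|\ddot z^J\|_\infty\le\Gamma\big(\Gamma^3X^2+2\Gamma X^2\big)\le3\Gamma^4X^2. \tag{9}
$$

If $\|\alpha\|\le1$, then $\mathbb E_G\exp(d\|G\alpha\|^2/4)\le2^{d/2}$. By Jensen's inequality and $d\ge\log N$,
$$\mathbb E_G\max_n\|G\alpha_{s_n}\|^2\le2\log2+\frac{4\log N}{d}\le6 .$$
Moreover $\mathbb E_G\|GA_l\|^2=\|A_l\|^2$, and $\sum_l\gamma_l\|A_l\|\le\Gamma-1$ by (4). Hence
$$
(\mathbb E_GX^2)^{1/2}\le\sqrt6+\Gamma-1\le3\Gamma. \tag{10}
$$

**(iii) Three estimates.** First, (9) and (10) give
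$$
\mathbb E_G\|\ddot z_n^J\|\le27\Gamma^6. \tag{11}
$$

Second, fix $u\in\mathbb R^d$. The map $G\mapsto\langle u,\dot z_n^J\rangle$ is linear. If $\|G\|\le1$ then $X\le\Gamma$, so by (9) this linear functional has norm at most $\Gamma^2\|u\|$. Therefore
$$
\mathbb E_G\langle u,\dot z_n^J\rangle^2\le\frac{\Gamma^4\|u\|^2}d. \tag{12}
$$

Third, summing the first line of (8) gives
$$\dot z_n^J=Ga_n+\sum_lO_l\,Dh^l[\dot z^{l-1}]_n .$$
We have $\mathbb E_G\langle G\beta_y,Ga_n\rangle=\langle\beta_y,a_n\rangle$ and $\mathbb E_G\|O_l^\top G\beta_y\|^2\le\kappa^2\|O_l\|^2/d$. By Cauchy–Schwarz, (9) and (10),
$$
\big|\mathbb E_G\langle G\beta_y,\dot z_n^J\rangle-\langle\beta_y,a_n\rangle\big|\le\sum_l\frac{\kappa\|O_l\|}{\sqrt d}\cdot3\gamma_l\Gamma^2\le\frac{3\kappa\Gamma^3}{\sqrt d}. \tag{13}
$$

**(iv) The averaged Hessian.** The derivatives of the logits are
$$
\dot f_n(y)=\omega\langle G\beta_y,z_n^J\rangle+\langle u_y,\dot z_n^J\rangle,\qquad
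\ddot f_n(y)=2\omega\langle G\beta_y,\dot z_n^J\rangle+\langle u_y,\ddot z_n^J\rangle .
$$
The second derivative of the loss is
$$\ddot L=\mathbb E\big[\mathrm{Var}_{Q_n}(\dot f_n)+\langle\Delta_n,\ddot f_n\rangle\big].$$
Bound the variance by the second moment, and use (5), (12) and $\mathbb EQ_n\le2\pi$. This gives
$$
\mathbb E_G\mathbb E\,\mathrm{Var}_{Q_n}(\dot f_n)\le\frac{8\omega^2\kappa^2\Gamma^2}d+\frac{4\Gamma^4U^2}d .
$$
Next, $\|\Delta_n\|_1\le2$ and $\mathbb E\sum_y|\Delta_n(y)|\,\|u_y\|\le3U$. So (11) and (13) give
$$
\mathbb E_G\mathbb E\langle\Delta_n,\ddot f_n\rangle\le-2\omega\mathcal T+\frac{12\omega\kappa\Gamma^3}{\sqrt d}+81\Gamma^6U .
$$
The penalty contributes at most $\lambda\omega^2\kappa^2+\mu$ to $\mathbb E_G\ddot F$.

We now simplify. Since $d\ge8\Gamma^2/\lambda$, we have $8\omega^2\kappa^2\Gamma^2/d\le\lambda\omega^2\kappa^2$. By (4) and $\mu\le B\le\sqrt{B/\lambda}$,
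$$
\mu+81\Gamma^6U+\frac{4\Gamma^4U^2}d\le B+81\sqrt2\,\Gamma^6\sqrt{B/\lambda}+\Gamma^2B\le128\,\Gamma^6\sqrt{B/\lambda}.
$$
Adding the bounds and dividing by $2\omega$ yields
$$
\mathcal T\le\omega\kappa^2\lambda+\frac{64\Gamma^6\sqrt{B/\lambda}}\omega+\frac{6\kappa\Gamma^3}{\sqrt d}-\frac{\mathbb E_G\ddot F}{2\omega}.
$$
Choose $\omega=8\Gamma^3(B/\lambda^3)^{1/4}/\kappa$. The first two terms then each equal $8\kappa\Gamma^3(B\lambda)^{1/4}$, and the third is at most $3\kappa\Gamma^3(B\lambda)^{1/4}$. Thus
$$
\mathcal T\le20\kappa\Gamma^3(B\lambda)^{1/4}-\frac{\mathbb E_G\ddot F}{2\omega}. \tag{14}
$$
At a second-order point, $\ddot F\ge0$ for every $G$. Combining (6), (7) and (14) proves the theorem. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 1

Put $\eta=\sqrt S\,e^{-\Lambda/2}$. Define
$$
e^{M_{sy}}=\min\Big\{e^\Lambda,\ 1+\frac{P_{sy}}{\eta\pi_y}\Big\}\ \text{ on }\mathcal G,\qquad M_{sy}=0\ \text{ elsewhere}.
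$$
The normalizer $\sum_y\pi_ye^{M_{sy}}$ is at most $1+1/\eta$. Writing $(s,y)=(s_n,x_{n+1})$, we get
$$
L(g)-L_\star\le\log(1+\eta)+\mathbb E\log\frac{P_{sy}}{\eta\pi_ye^{M_{sy}}}.
$$
Let $v_y=1/(\eta\pi_ye^\Lambda)$. On $\mathcal G$, the logarithm inside the expectation is at most $\max\{0,\log v_y\}\le v_y$. Outside $\mathcal G$ it is at most $\Lambda+v_y$. Since $y$ has law $\pi$, we have $\mathbb Ev_y=S/(\eta e^\Lambda)=\eta$. The total is at most $2\eta+\Lambda\tau$. ∎

### C.2 Proof of Theorem 2(i)

We use two published facts.

- A gradient trajectory of a real-analytic function on a real-analytic Riemannian manifold converges to a critical point if it stays in a compact set [13, 1].
- Let a $C^1$ self-map of a manifold have an everywhere invertible differential. Then the points whose orbits converge to an unstable fixed point form a null set. A fixed point is unstable if the differential there has an eigenvalue of modulus above one. This is [12, Thm. 2], a consequence of the center-stable manifold theorem [16].

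**Lemma 4 (GF convergence).** *For a real-analytic function with compact sublevel sets, gradient flow converges to a second-order point from almost every initialization.*

*Proof.* The function decreases along the flow. So the flow exists for all positive times, and it converges by the first fact. Its time-one map has an invertible differential, which equals $\exp(-\nabla^2F)$ at a critical point. A critical point with a negative Hessian eigenvalue is therefore an unstable fixed point, and the second fact applies. ∎

The objective $F$ is analytic. By Lemmas 3 and 4, for almost every admissible $\theta_0$ the limit is a second-order point with $F\le L_\star+B$.

Apply Lemma 1 with $\mathcal G$ consisting of the $k$ likeliest successors of each state. It gives $L(g)\le L_\star+\Lambda\tau_k+\varepsilon/2$.

Put $\kappa=\Lambda\sqrt k$ and $D=S$. Let $\alpha_s$ be row $s$ of $M/\kappa$, let $\beta_y$ be $\kappa$ times the $y$-th basis vector, and let $A_l=0$ and $c=\log\pi$. This represents $g$ as a probe of size $\kappa$. Thm. 1 with $t=0$ and the assumption on $\lambda$ give
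$$L(\theta_{\lim})\le L(g)+\frac\varepsilon4\le L_\star+\Lambda\tau_k+\frac{3\varepsilon}4. \qquad ∎$$

### C.3 Proof of Theorem 2(ii)

Here "polynomial" refers to the quantities listed in the theorem. Note that $\Gamma$, $\kappa$ and $1/\varepsilon$ are all at most $1/\lambda$.

**Approximate second-order points.** Suppose that
$$F(\theta)\le L_\star+B,\qquad \|\nabla F(\theta)\|\le\zeta,\qquad \nabla^2F(\theta)\succeq-\zeta I,$$
where $\zeta\le\min_y\pi_y$. In place of (7) we have
$$
\mathbb EQ_n\le2\pi,\qquad |\mathbb E\langle\Delta_n,c\rangle|\le\zeta\|c\|,\qquad \mathbb E\langle\Delta_n,f_n\rangle\le\zeta\|\theta\| .
$$
The first of these suffices for (14). For the probe of App. C.2,
$$-\mathbb E_G\ddot F\le\zeta\,\mathbb E_G\|\dot\theta\|^2\le\zeta\big(|\mathcal S|+S\omega^2\kappa^2\big).$$
So the bound of App. C.2 holds with the additional error
$$
\zeta\Big(\|\theta\|+\|c\|+\frac{|\mathcal S|+S\omega^2\kappa^2}{2\omega}\Big).
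$$
By Lemma 3, this is at most $\varepsilon/4$ for an inverse-polynomial $\zeta$.

**The algorithm.** We use [10, Thm. 3]. Let a function be bounded below, with Lipschitz gradient and Lipschitz Hessian. With probability at least $1-\delta$, perturbed gradient descent returns a point with gradient norm at most $\zeta$ and Hessian at least $-\zeta I$. The number of steps is polynomial in the two Lipschitz constants, the initial optimality gap, $1/\zeta$, and the logarithms of the dimension and of $1/\delta$.

The algorithm takes gradient steps, which decrease the function, and occasional small random steps. If a random step is not followed by a net decrease, it returns the point preceding that step. Hence the returned value is at most the initial value. For small enough $\zeta$, all iterates have value at most the initial value plus one.

Apply this to $\chi(F-L_\star)$. Here $\chi$ is smooth and nondecreasing, equals the identity below $B+2$, and is constant above $B+3$. On $\{F\le L_\star+B+3\}$, the norm $\|\theta\|$ is polynomially bounded by Lemma 3. The loss is a composition of $O(J)$ maps whose first three derivatives are polynomially bounded in $\|\theta\|$ and the dimensions. So at fixed depth, $\chi(F-L_\star)$ has polynomial global Lipschitz constants.

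The iterates stay where $\chi$ is the identity, so the run coincides with the run on $F$. Its output meets the three conditions above. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 3

The bias bound in the proof of Lemma 3 also applies to (3), since $|\langle e_i,u_j\rangle|\le\rho$. The sublevel sets are therefore compact, and the statement about gradient flow follows from Lemma 4.

Fix a second-order point and a graph $\mathcal G$ attaining $\bar\tau_k$. Put
$$
R_{ij}=\pi_i(P_{ij}-Q_{ij}),\qquad \xi=\sum_{i,j}R_{ij}\langle e_i,u_j\rangle,\qquad \delta=\sum_{(i,j)\in\mathcal G}|R_{ij}| .
$$

**(i) Convexity.** Stationarity in $b$ says that every column of $R$ sums to zero. For the logits $g$ of Lemma 1, convexity then gives
$$
L-L(g)\le\sum_{i,j}R_{ij}(g_{ij}-f_{ij})\le\Lambda\delta-\xi. \tag{15}
$$
Since the entries of $R$ sum to zero, we also have
$$
\sum_{(i,j)\notin\mathcal G}\pi_iQ_{ij}\le\bar\tau_k+\delta. \tag{16}
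$$

**(ii) The second-order condition.** Move along great circles with velocities $\dot e_i\perp e_i$ and $\dot u_j\perp u_j$. Then $\ddot e_i=-\|\dot e_i\|^2e_i/\rho$, and likewise for $u_j$. Put $\dot f_{ij}=\langle\dot e_i,u_j\rangle+\langle e_i,\dot u_j\rangle$. After bounding variances by second moments, the condition $\ddot L\ge0$ implies
$$
2\sum_{i,j}R_{ij}\langle\dot e_i,\dot u_j\rangle\le\frac1\rho\sum_{i,j}R_{ij}\big(\|\dot e_i\|^2+\|\dot u_j\|^2\big)\langle e_i,u_j\rangle+\sum_{i,j}\pi_iQ_{ij}\dot f_{ij}^2. \tag{17}
$$

**(iii) Projected random directions.** Let $d'=d-k-1$. Since $d\ge3(k+1)$, we have $d'\ge2d/3$. The degree bounds allow us to choose orthogonal projections of rank exactly $d'$ as follows:

- $\Pi_i$ annihilates $e_i$ and every $u_j$ with $(i,j)\in\mathcal G$;
- $\Pi'_j$ annihilates $u_j$ and every $e_i$ with $(i,j)\in\mathcal G$.

Their overlaps satisfy
$$
o_{ij}=\frac{\mathrm{tr}(\Pi_i\Pi'_j)}{d'}\ge\frac{d'-k-1}{d'}\ge\frac12 .
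$$

Let $\beta_j$ be the $j$-th basis vector of $\mathbb R^{S+1}$. Define $\alpha_i\in\mathbb R^{S+1}$ by
$$\alpha_i(j)=\frac{\mathrm{sign}(R_{ij})}{2\sqrt k\,o_{ij}}\ \text{ for }(i,j)\in\mathcal G,\qquad \alpha_i(j)=0\ \text{ for the other }j\in[S].$$
These coordinates have total square at most one. Choose the last coordinate so that $\|\alpha_i\|=1$.

Let $G\in\mathbb R^{d\times(S+1)}$ have independent $\mathcal N(0,1/d')$ entries, and set
$$\dot e_i=\Pi_iG\alpha_i,\qquad \dot u_j=\Pi'_jG\beta_j .$$
These are tangent vectors with $\mathbb E_G\|\dot e_i\|^2=\mathbb E_G\|\dot u_j\|^2=1$. Their expected inner product is $o_{ij}\alpha_i(j)$, which equals $\mathrm{sign}(R_{ij})/(2\sqrt k)$ on $\mathcal G$ and zero elsewhere.

On $\mathcal G$, the projections make $\dot f_{ij}=0$. Elsewhere, $\mathbb E_G\dot f_{ij}^2\le4\rho/d'\le6\rho/d$. Averaging (17) and using (16) gives
$$
\frac\delta{\sqrt k}\le\frac{2\xi}\rho+\frac{6\rho}d(\bar\tau_k+\delta).
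$$

**(iv) Conclusion.** Multiply by $\rho/2$. We have $\rho/(2\sqrt k)=2\Lambda$ and $3\rho^2/d=48k\Lambda^2/d\le\Lambda$. Hence
$$2\Lambda\delta\le\xi+\Lambda(\bar\tau_k+\delta),$$
that is, $\Lambda\delta-\xi\le\Lambda\bar\tau_k$. By (15), $L\le L(g)+\Lambda\bar\tau_k$, and Lemma 1 completes the proof. ∎

### D.2 Proof of Theorem 4

**(i) Reduction.** Fix a width-$d$ predictor. For each token $i$, choose a history ending in $i$ on which its divergence from $P_i$ is smallest, and let $e_i$ be the hidden vector there. The excess loss is at least $\frac1S\sum_i\mathrm{KL}(P_i\|Q_i)$, where $Q_{ij}\propto\exp(\langle e_i,u_j\rangle+b_j)$.

Let $\mathcal A=\{(i,j):Q_{ij}>S^{-1/2}\}$. This set has at most $\sqrt S$ elements in each row.

**(ii) Counting.** Since $\varrho_r\le1/r$, the hypotheses give $S^{1/4}\ge72ed$.

The set $\mathcal A$ is determined by the signs of the $S^2$ quadratic polynomials $\langle e_i,u_j\rangle+b_j-t_i$ in $v=2S(d+1)$ variables, for suitable thresholds $t_i$. Increasing the thresholds slightly avoids zeros without changing $\mathcal A$.

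Warren's theorem [23] states that $q\ge v$ polynomials of degree at most two in $v$ real variables have at most $(8eq/v)^v$ strict sign patterns. The number of possible sets $\mathcal A$ is therefore at most $(6S)^v\le S^{8Sd}$.

**(iii) Union bound.** Fix $\mathcal A$. A uniform permutation $\sigma$ satisfies $(i,\sigma(i))\in\mathcal A$ on $\ell$ specified rows with probability at most
$$S^{\ell/2}\,\frac{(S-\ell)!}{S!}\le\Big(\frac e{\sqrt S}\Big)^\ell .$$
So the probability that $(i,\sigma_a(i))\in\mathcal A$ for at least half of the pairs $(i,a)\in[S]\times[r]$ is at most
$$
2^{rS}\Big(\frac e{\sqrt S}\Big)^{rS/2}=\Big(\frac{4e}{\sqrt S}\Big)^{rS/2}\le S^{-rS/8}\le S^{-9Sd}.
$$
Hence, with probability at least $1-S^{-Sd}$, every predictor has $Q_{i,\sigma_a(i)}\le S^{-1/2}$ for at least $rS/2$ of these pairs.

**(iv) The loss.** Write
$$\mathrm{KL}(P_i\|Q_i)=\sum_j\Big(P_{ij}\log\frac{P_{ij}}{Q_{ij}}-P_{ij}+Q_{ij}\Big),$$
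in which every term is nonnegative. For a pair from step (iii), put $j=\sigma_a(i)$. Then $P_{ij}\ge\varrho_r\ge eS^{-1/4}$, so the corresponding term is at least $\frac14P_{ij}\log S$.

Each such pair contributes at least $\varrho_r$ to its entry $P_{ij}$. The distinct entries obtained in this way therefore have total mass at least $rS\varrho_r/2$. Summing and dividing by $S$ gives $L-L_\star\ge\frac18r\varrho_r\log S$. ∎
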